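\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Interventions for Ranking under Implicit Bias\\ with Arbitrary Utility Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluator who undervalues the members of some social groups produces rankings that are both unfair and of low utility. Celis, Mehrotra and Vishnoi showed that proportional constraints limit the relative loss of utility in a ranking of length $n$ to $O(n^{-\eps/2}+n^{-1})$. Their theorem is for two groups, uniformly distributed utilities, and position discounts that satisfy two assumptions with a parameter $\eps$. We give constraints, computed from the biased scores alone, that apply to every distribution, every discount and any number $p$ of groups. For subset selection they lose an $O(p/n)$ fraction of the utility, whereas constraints fixed in advance lose $\Omega(\sqrt{p/n})$ in the worst case. For every discount we prove a lower bound, valid for all interventions, that matches our guarantee up to an absolute constant when the groups have equal sizes. For every bounded distribution we obtain the rate $O(n^{-\eps}+n^{-1})$ under only the first of the two assumptions. Finally, we show that the original constraints lose at most a $3/n$ fraction on uniform utilities for every discount, and for $\eps\le1$ we determine exactly which distributions satisfy the original bound.
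\end{abstract}

\section{Introduction}
Rankings of job applicants or students are built from evaluations, and evaluations can be biased against a social group without the evaluator being aware of it. Kleinberg and Raghavan~\cite{KR} model this by giving each candidate a \emph{latent} utility, which the evaluator sees multiplied by an unknown factor that depends on the candidate's group. They show that the Rooney Rule, which reserves a place for a disadvantaged candidate, can raise the latent utility of a shortlist.

Celis, Mehrotra and Vishnoi~\cite{CMV} extend the model to rankings, and require every prefix of the ranking to contain a proportional share of the disadvantaged group. Their main guarantee \cite[Theorem~3.3]{CMV} concerns two groups, each with at least $n$ items, whose utilities are i.i.d.\ uniform on $[0,1]$. It assumes that the position discounts $v_1\ge\dots\ge v_n$ satisfy
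\begin{align}
\frac{v_1-v_n}{v_1+\dots+v_n}&=O(n^{-\eps}),\tag{A1}\label{A1}\\
v_k-v_{k+1}&\ge v_{k+1}-v_{k+2}\qquad(k\le n-2).\tag{A2}\label{A2}
\end{align}
It concludes that the constrained ranking loses an $O(n^{-\eps/2}+n^{-1})$ fraction of the optimal expected utility. The authors expect similar bounds for other bounded distributions, and they ask which properties of the distribution are necessary.

Proportional constraints face an obstacle. The number of members of a group among the best $n$ items fluctuates by about $\sqrt n$, so a fixed quota misplaces about $\sqrt n$ items. This is cheap when the utilities near the cutoff are close together, as uniform ones are, and expensive when they are not. One could instead estimate the bias, but the accuracy of an estimate also depends on the unknown distribution.

\medskip
\emph{How much latent utility can an intervention recover when nothing is known about the distribution or the size of the bias?}

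\subsection{Our contributions}
We answer this question up to an absolute constant. We use the prefix lower bounds of~\cite{CMV}, but compute their values from the observed utilities. The resulting ranking has relative loss $O(\kappa_p(v))$ for every distribution and all group sizes, where
\begin{equation}\label{kappa}
\kappa_p(v):=\max_{k\ge p}\ \frac pk\Big(1-\frac{v_{k+1}}{v_1}\Big),\qquad v_k:=0\text{ for }k>n
\end{equation}
(Theorem~\ref{thm:main}). The same constraints extend the guarantee of~\cite{CMV} to all bounded distributions, with $\eps$ in place of $\eps/2$ and without \eqref{A2} (Corollary~\ref{cor:bounded}). For equal groups, no intervention has worst-case relative loss of smaller order than $\kappa_p(v)$ (Theorem~\ref{thm:lower}). For subset selection, constraints that ignore the data are worse by a square root (Theorem~\ref{thm:fixed}). We also sharpen the analysis of the original constraints and answer the question about necessary conditions (Theorem~\ref{thm:prop}). The table compares the relative losses.

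\begin{center}\small
\begin{tabular}{lll}
\hline
Setting & Earlier & This paper\\
\hline
Any distribution, any discount & --- & $\Theta(\kappa_p(v))$\\
Any distribution, selection & $O(\sqrt{(\log n)/n})$ for $p=2$ \cite{CKVX} & $\Theta(p/n)$ for $p\le n$\\
Bounded distribution, fixed $p$, \eqref{A1} & --- & $O(n^{-\eps}+n^{-1})$\\
Uniform, constraints of \cite{CMV} & $O(n^{-\eps/2}+n^{-1})$ \cite{CMV} & $\le3/n$, any discount\\
\hline
\end{tabular}
\end{center}

\subsection{Related work}
Several works extend~\cite{CMV} to other distributions in selection problems. Mehrotra, Pradelski and Vishnoi~\cite{MPV} show that proportional constraints on the intersections of groups give a utility ratio tending to one for continuous distributions. Mehrotra and Vishnoi~\cite{MV} compute constraints from the data for a family of submodular objectives. They obtain relative loss $O(n^{-1/4})$ when the nonzero utilities are bounded above and below. We use their model, in which utilities are arbitrary and group membership is random.

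The best distribution-free rate we know of is due to Celis, Kumar, Vishnoi and Xu \cite[Theorem~4.2]{CKVX}. It is $O(\sqrt{(\log n)/n})$, for two groups of comparable size when a constant fraction of the items is selected. They also consider learning and removing the bias, and argue that this is impractical in their setting. These works handle features that we do not, such as general increasing bias functions and candidates' preferences. Wang and Shah~\cite{WS} show that miscalibrated scores can be more informative than the orders they induce.

Our rule uses a classical idea: estimating a shift between two samples through their Kolmogorov--Smirnov distance, as in Rao, Schuster and Littell~\cite{RSL}. Our analysis bounds the loss by a product of two small errors, as is done for plug-in classifiers under a margin condition~\cite{AT}. Here no condition on the distribution is needed. The reduction to scale-free rules in our lower bound is the standard flat-prior argument~\cite{LC}.

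\section{Ranking problem, bias model, and interventions}
\subsection{Ranking problem}
There are $m$ items with latent utilities $w_i\ge0$, and $n\le m$ positions with discounts $v_1\ge\dots\ge v_n\ge0$, where $v_1>0$. A ranking $x$ puts distinct items $x(1),\dots,x(n)$ in these positions. Define
\[
\cW(x,v,w):=\sum_{k=1}^nv_kw_{x(k)},\qquad \OPT:=\max_x\cW(x,v,w),\qquad \Loss(x):=\OPT-\cW(x,v,w).
\]
\emph{Subset selection} is the case $v_1=\dots=v_n=1$. We write $w_{(1)}\ge\dots\ge w_{(m)}$ for the sorted utilities and $V_k:=v_1+\dots+v_k$.

\subsection{Groups and bias}
The items are partitioned into $p\ge2$ nonempty groups $G_1,\dots,G_p$ with shares $\alpha_s:=|G_s|/m$, where $G_1$ is a largest group. The observed utility of $i\in G_s$ is $\hat w_i:=\beta_sw_i$, for an unknown $\beta_s>0$. The overlapping groups of~\cite{CMV} fit this model if, as in~\cite{MPV}, we take the nonempty cells of their Venn diagram as the groups.

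Our main theorem holds in the \emph{random assignment model}: arbitrary values $w_{(1)}\ge\dots\ge w_{(m)}\ge0$ are assigned to the items by a uniformly random bijection. Conditioning on the sorted values shows that this covers all exchangeable utilities, and in particular i.i.d.\ draws from any distribution $\cD$ on $[0,\infty)$. When $\cD$ has finite positive mean, the \emph{relative loss} is $\E[\Loss]/\E[\OPT]$.

\subsection{Intervention constraints}\label{sec:rule}
An \emph{intervention} is any possibly randomized map from the groups and observed utilities to a ranking. As in~\cite{CMV}, a matrix $L$ defines the set $\mathcal K(L)$ of rankings that have at least $L_{ks}$ items of $G_s$ in the first $k$ positions, for all $k$ and $s$. The evaluator then returns any
\[
\tilde x\in\operatorname*{argmax}_{x\in\mathcal K(L)}\cW(x,v,\hat w).
\]

To define our constraints, sort each group by decreasing observed utility. The $a$-th item $i$ of $G_s$ has \emph{nominal rank} $r_i:=(a-1)/\alpha_s\in[0,m)$. For $t,y\ge0$ let
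\[
\hat A_s(t):=\frac{|\{i\in G_s:\hat w_i>t\}|}{\alpha_s},
\]
and let $\hat Q_1(y)$ be the $(\lfloor\alpha_1y\rfloor+1)$-th largest observed utility in $G_1$, or $0$ if $y\ge m$. For $K\ge0$ define the pseudometric
\[
\dist_K(F,H):=\sup_{t\ge0}\big|\min\{F(t),K\}-\min\{H(t),K\}\big|.
\]
This is a Kolmogorov--Smirnov distance that looks only at the top of the two samples.

\medskip\noindent\textbf{Calibrated constraints.}
\begin{enumerate}
\item For each $s$ and $i\in G_s$, choose $c_i>0$ minimizing $\dist_{4r_i}\big(\hat A_s(\cdot/c_i),\hat A_1\big)$.
\item Let the score $z_i$ be the point of $[\hat Q_1(2r_i),\hat Q_1(r_i/2)]$ nearest to $c_i\hat w_i$.
\item Order the items by decreasing score, breaking ties by increasing nominal rank and then by group index. Call this the \emph{score order}.
\item Let $L_{ks}$ be the number of items of $G_s$ among the first $k$ in the score order.
\end{enumerate}
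The distance in Step 1 depends on $c_i$ only through the relative order of the observed utilities of $G_1$ and the rescaled ones of $G_s$. So it suffices to try the positive ratios between these utilities and one point in each interval that they cut out of $(0,\infty)$. This takes polynomial time. The rule needs no knowledge of $v$, $\beta$ or $\cD$.

\section{Theoretical results}
Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

\subsection{Calibrated constraints recover near-optimal utility for all distributions}
\begin{theorem}\label{thm:main}
In the random assignment model, for all values, group sizes, bias parameters and discounts, the calibrated constraints satisfy
\[
\E[\Loss(\tilde x)]\le C\min\big\{\kappa_p(v)\cdot\OPT,\ \ p\,v_1w_{(1)}\big\}.
\]
In particular, for subset selection, $\E[\cW(\tilde x,v,w)]\ge(1-Cp/n)\cdot\OPT$.
\end{theorem}

The bound holds conditionally on the sorted values. It therefore controls both the ratio of expectations used in~\cite{CMV} and the expected ratio used in~\cite{MPV,CKVX}. We have $\kappa_p(v)=\min\{1,p/n\}$ for selection and for the linear discount $v_k=n+1-k$. For the geometric discount $v_k=q^k$ we have $\kappa_p(v)\le p\max\{1-q,1/n\}$. For discounts that drop quickly at the top, the second bound is the useful one.

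\begin{corollary}\label{cor:bounded}
If the utilities are i.i.d.\ from a distribution on $[0,B]$ with mean $\mu>0$, then the calibrated constraints have relative loss at most
\[
Cp\cdot\frac B\mu\Big(\frac{v_1-v_n}{V_n}+\frac1n\Big).
\]
For fixed $p$ and $B/\mu$, this is $O(n^{-\eps}+n^{-1})$ under \eqref{A1} alone.
\end{corollary}
\begin{proof}
Comparison with a fixed ranking gives $\E[\OPT]\ge\mu V_n$. Now use $w_{(1)}\le B$ and $v_n\le V_n/n$.
\end{proof}

\noindent\emph{Proof sketch of Theorem~\ref{thm:main}.}
Consider two equal groups and the first $k$ positions. At the true scale the two samples are within distance $d\approx\sqrt k$, so they are at least as close at the fitted scale. This has two consequences. First, only $O(d)$ items fall on the wrong side of the cutoff. Second, if the fitted scale is wrong by a factor $1+\theta$, then the sorted utilities must drop by that factor every $O(d)$ ranks. Summing these drops over $\Omega(k/d)$ steps shows that the score of a misplaced item is wrong by only $O(d/k)$ times the utility at rank about $k/32$. So the loss is that of $O(d^2/k)=O(1)$ such items. The scale itself may be estimated badly, but only when the items near the cutoff are worth little. Step~2 protects the items at the very top. The proof is in Section~\ref{pf:main}.

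\subsection{No intervention does better}
\begin{theorem}\label{thm:lower}
Suppose the $p$ groups have equal sizes and $m\ge4n$. For every discount $v$ and every intervention, there are a distribution $\cD$ with finite positive mean and parameters $\beta_1=1$ and $\beta_2,\dots,\beta_p\in(0,1]$ for which the relative loss on i.i.d.\ utilities is at least $c\,\kappa_p(v)$.
\end{theorem}

So the minimax relative loss is $\Theta(\kappa_p(v))$ for all $p$, $n$ and $v$. The hard instances have a prescribed expected number of positive utilities, and varying this number tests the drop of $v$ at each scale. The proof is in Section~\ref{pf:lower}.

\subsection{The power and limits of fixed constraints}
The dependence of our constraints on the observed utilities cannot be removed.

\begin{theorem}\label{thm:fixed}
Consider subset selection with $p$ equal groups and $p\le n\le m/2$. There is a distribution on $[1,2]$ with bounded density, depending only on $n/m$, such that every feasible $L$ chosen independently of the utilities has relative loss at least $c\sqrt{p/n}$ for some $\beta\in(0,1]^p$.
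\end{theorem}

Our last result returns to the setting of \cite[Theorem~3.3]{CMV}.

\begin{theorem}\label{thm:prop}
Let there be two groups $G_a,G_b$ of sizes $m_a,m_b\ge n$, with $\beta_a=1$, $\beta_b=\beta\in(0,1]$, and i.i.d.\ utilities from $\cD$. Impose $L_{ka}=0$ and $L_{kb}=km_b/m$.
\begin{enumerate}
\item[(i)] If $\cD$ is uniform on $[0,1]$, then the relative loss is at most $3/n$ for every discount.
\item[(ii)] Fix $\eps\in(0,1]$ and $\cD$ with finite positive mean. The relative loss is $O(n^{-\eps/2})$ along every sequence of instances satisfying \eqref{A1}, \eqref{A2} and $m=O(n)$ if and only if
\[
\Pr\nolimits_{w\sim\cD}[w>t]=O(t^{-2/\eps})\qquad\text{as }t\to\infty.
\]
\end{enumerate}
\end{theorem}

Selection satisfies \eqref{A1} for every $\eps$, so Theorem~\ref{thm:fixed} shows that (ii) fails for $\eps>1$. The proofs are in Sections~\ref{pf:fixed} and~\ref{pf:prop}.

\section{Discussion and limitations}
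Calibration uses numerical scores and relies on the bias being multiplicative. Proportional quotas need only the order within each group, and they remain the safer choice when scores may be distorted in other ways. Both approaches assume that the groups do not differ in latent utility. We have not optimized our constants and make no claim about performance on short lists.

For the DCG discount $v_k=1/\log(k+1)$ we have $\kappa_p(v)\ge1/2$. By Theorem~\ref{thm:lower}, no intervention then has vanishing relative loss uniformly over all distributions. Some restriction is unavoidable, such as that of Corollary~\ref{cor:bounded}, which gives $O(p\log n/n)$ for DCG. We do not claim that this rate is optimal for each fixed distribution.

\section{Conclusion and future directions}
Under multiplicative bias, prefix constraints computed from the observed scores attain the optimal worst-case order of loss for every discount. For selection they improve the best rate available to fixed constraints from $n^{-1/2}$ to $n^{-1}$. It would be interesting to know which larger families of bias functions allow such an improvement, and whether it survives noise in individual scores.

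\section{Proofs}
\subsection{Notation}
Let $O_j$ be the set of items that are assigned $w_{(1)},\dots,w_{(j)}$, and let $N_s(j):=|O_j\cap G_s|$. For i.i.d.\ utilities, ties in this assignment are broken uniformly at random. Items with the same group and utility are interchangeable, so we may assume that $O_j\cap G_s$ consists of the first $N_s(j)$ items of $G_s$ in its sorted order.

Put $g_j:=w_{(j)}-w_{(j+1)}$, with $w_{(m+1)}:=0$, and $\delta_k:=v_k-v_{k+1}$. Write $w(S):=\sum_{i\in S}w_i$. If the first $k$ items of a ranking form the set $S_k$, its loss on this prefix is
\begin{equation}\label{layer}
R_k:=w(O_k)-w(S_k)=\sum_{j=1}^mg_j\big(\min\{j,k\}-|O_j\cap S_k|\big).
\end{equation}
Every term of the sum is nonnegative. Summation by parts gives
\begin{equation}\label{abel}
\Loss=\sum_{k=1}^n\delta_kR_k,\qquad\OPT=\sum_{j=1}^mg_jV_j.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
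Since $\sum_sL_{ks}=k$ for every $k$, the calibrated constraints fix the group at each position. The evaluator therefore maximizes the contribution of each group separately, and within a group the observed and latent utilities are proportional. Hence $\tilde x$ has at least the latent utility of the score order. From now on $S_k$ and $R_k$ refer to the score order. The main estimate is
\begin{equation}\label{key}
\E[R_k]\le Cp\sum_{j=1}^mg_j\min\{1,j^2/k^2\}\qquad(2p\le k\le n).
\end{equation}
Fix such a $k$. Dividing all observed utilities by $\beta_1$, we may assume $\beta_1=1$.

\subsubsection{Useful lemmas}
For a nonincreasing right-continuous function $F:[0,\infty)\to[0,\infty)$ that is eventually zero, let $F^{-1}(y):=\inf\{t\ge0:F(t)\le y\}$. Then $F^{-1}(y)>t$ if and only if $F(t)>y$. It follows that
\begin{equation}\label{invert}
\dist_K(F,H)\le d,\quad y\ge0,\quad y+d<K\qquad\Longrightarrow\qquad F^{-1}(y+d)\le H^{-1}(y),
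\end{equation}
because $F(t)>y+d$ implies $\min\{F(t),K\}>y+d$ and hence $H(t)>y$.

Let $A(t):=|\{i:w_i>t\}|$ and $A_s(t):=|\{i\in G_s:w_i>t\}|/\alpha_s$, and let $Q$ and $Q_s$ be their inverses. Then $Q(y)=w_{(\lfloor y\rfloor+1)}$ for $y<m$, $Q_1=\hat Q_1$, and $w_i=Q_s(r_i)$ for $i\in G_s$.

We repeatedly use the fact that the nominal ranks in $G_s$ are spaced $1/\alpha_s$ apart. At most $\alpha_sy+1$ of them lie in an interval of length $y$. At least $\alpha_sy$ of them are smaller than $y$, provided $y\le m$.

\begin{lemma}\label{lem:coarse}
If $r_i\le k/8$ then $i\in S_k$. If $i\in S_k$ then $r_i<4k$.
\end{lemma}
\begin{proof}
If $r_j>4r_i$, then $z_j\le Q_1(r_j/2)\le Q_1(2r_i)\le z_i$ and $r_i<r_j$, so $i$ precedes $j$. Hence the position of $i$ is at most $4r_i+p$, which is at most $k$ when $r_i\le k/8$. Also, at least $k$ items have nominal rank smaller than $k$, and they precede every item of nominal rank at least $4k$.
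\end{proof}

\begin{lemma}\label{lem:disc}
Let $\Delta_s:=\max_{0\le j\le\min\{16k,m\}}|N_s(j)/\alpha_s-j|$. Then $\dist_K(A_s,A)\le\Delta_s$ for all $K\le16k$, and $\E[\Delta_s^2]\le512k/\alpha_s$.
\end{lemma}
\begin{proof}
We have $A_s(t)=N_s(A(t))/\alpha_s$. If $A(t)\le16k$, then $|A_s(t)-A(t)|\le\Delta_s$. Otherwise $A(t)>K$ and $A_s(t)\ge N_s(16k)/\alpha_s\ge K-\Delta_s$. This proves the first claim.

Let $Y_j:=N_s(j)-\alpha_sj$. The group labels are sampled without replacement, so $\E[Y_j^2]\le\alpha_sj$, and $Y_j/(m-j)$ is a martingale for $0\le j<m$. For $J\le m/2$, Doob's inequality gives
\[
\E\Big[\max_{j\le J}Y_j^2\Big]\le\frac{4m^2}{(m-J)^2}\E[Y_J^2]\le16\alpha_sJ.
\]
The sequence $(-Y_{m-j})_j$ has the same law as $(Y_j)_j$. Treating the two halves separately gives the bound $32\alpha_sJ$ for every $J\le m$. Take $J=\min\{16k,m\}$.
\end{proof}

Define
\[
d_s:=2(\Delta_s+\Delta_1),\qquad Z:=\sum_s\alpha_sd_s^2,\qquad M:=Q(k/32)=\sum_{j>k/32}g_j.
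\]
Taking $j=1$ in the definition of $\Delta_s$ shows that $d_s>0$. Since $\alpha_s\le\alpha_1$, Lemma~\ref{lem:disc} gives
\begin{equation}\label{EZ}
\E[Z]\le2^{13}pk.
\end{equation}
Call $G_s$ \emph{good} if $d_s\le k/64$, and \emph{bad} otherwise. Call an item $i$ \emph{central} if it belongs to a good group and $k/8<r_i<4k$. The next lemma says that the score of a central item is accurate both in rank and in value.

\begin{lemma}\label{lem:cal}
If $i\in G_s$ is central, then
\[
\text{(a)}\quad Q(r_i+d_s)\le z_i\le Q(r_i-d_s),\qquad\qquad\text{(b)}\quad|z_i-w_i|\le\frac{16d_s}{k}M.
\]
\end{lemma}
\begin{proof}
Write $r=r_i$, $d=d_s$, $K=4r$ and $\gamma=c_i\beta_s$. Then $d<r/8$ and $K<16k$. Let $F(t):=\hat A_s(t/c_i)=A_s(t/\gamma)$, so that $F^{-1}(r)=\gamma w_i$. The value $1/\beta_s$ was a candidate for $c_i$, so
\[
\dist_K(F,A_1)\le\dist_K(A_s,A_1)\le\Delta_s+\Delta_1.
\]
Also $\dist_K(A(\cdot/\gamma),F)=\dist_K(A,A_s)\le\Delta_s$. By the triangle inequality, each of
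\[
\dist_K(F,A_1),\qquad\dist_K(F,A),\qquad\dist_K(A_s,A),\qquad\dist_K(A(\cdot/\gamma),A)
\]
is at most $d$. We apply \eqref{invert} to these four distances in turn.

The first gives $Q_1(r+d)\le\gamma w_i\le Q_1(r-d)$. So $\gamma w_i$ lies in the interval of Step~2, and $z_i=\gamma w_i$. The second now gives (a). The third gives $w_i\le Q(r-d)$. With $\theta:=1-\min\{\gamma,1/\gamma\}$ we obtain
\[
|z_i-w_i|=\theta\max\{z_i,w_i\}\le\theta\,Q(r-d).
\]
The fourth gives $\gamma Q(y+d)\le Q(y)$ and $Q(y+d)\le\gamma Q(y)$ for $0\le y\le r-d$. For these $y$,
\[
Q(y)-Q(y+d)\ge\theta\,Q(y)\ge\theta\,Q(r-d)\ge|z_i-w_i|.
\]
Sum this over the points $y=k/32+\ell d$, $\ell=0,1,\dots$, that are at most $r-d$. Their number is at least $(r-d-k/32)/d\ge k/(16d)$. The left sides telescope to at most $M$, which proves (b).
\end{proof}

\begin{lemma}\label{lem:count}
Let $h:=p+256\sum_u\alpha_ud_u$. If $G_s$ is good, then every $i\in G_s\cap(S_k\triangle O_k)$ is central and satisfies $|r_i-k|\le d_s+h$.
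\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cal}(a) and the tie-breaking rule, central items $i\in G_s$ and $j\in G_u$ satisfy
\begin{equation}\label{order}
r_i+d_s<r_j-d_u\quad\Longrightarrow\quad i\text{ precedes }j.
\end{equation}
Note also that $4k<256d_u$ when $G_u$ is bad.

Suppose $i\in O_k\setminus S_k$. Then $r_i<N_s(k)/\alpha_s\le k+d_s$, and $r_i>k/8$ by Lemma~\ref{lem:coarse}. So $i$ is central. Every $j\in S_k$ precedes $i$ and has $r_j<4k$. If $j$ lies in a good group $G_u$, then $r_j\le r_i+d_s+d_u$: this is clear if $r_j\le k/8$, and otherwise follows from \eqref{order}. Counting the items of $S_k$ gives
\[
k\le\sum_{u\text{ good}}\big(\alpha_u(r_i+d_s+d_u)+1\big)+\sum_{u\text{ bad}}(4\alpha_uk+1)\le r_i+d_s+h.
\]

Suppose $i\in S_k\setminus O_k$. Then $r_i\ge N_s(k)/\alpha_s\ge k-d_s$, and $r_i<4k$ by Lemma~\ref{lem:coarse}. So $i$ is central. By Lemma~\ref{lem:coarse} and \eqref{order}, $S_k$ contains every $j$ in a good group $G_u$ with $r_j<r_i-d_s-d_u$. Therefore
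\[
k\ge\sum_{u\text{ good}}\alpha_u(r_i-d_s-d_u)\ge r_i-4k\sum_{u\text{ bad}}\alpha_u-d_s-\sum_{u\text{ good}}\alpha_ud_u\ge r_i-d_s-h.\qedhere
\]
\end{proof}

\subsubsection{Proof of Equation~\eqref{key}}
Split each utility as $w_i=\min\{w_i,M\}+(w_i-M)^+$, and split $R_k=R_k'+R_k''$ accordingly.

\paragraph{The part below $M$.}
Match $O_k\setminus S_k$ with $S_k\setminus O_k$ arbitrarily. A matched pair $(i,j)$ contributes $\min\{w_i,M\}-\min\{w_j,M\}$ to $R'_k$. This is at most $M$. Since $z_j\ge z_i$, it is also at most $|w_i-z_i|+|w_j-z_j|$.

We use the first bound for pairs with an item from a bad group. Since $k<64d_u$ for a bad group, the number of such items in $S_k\cup O_k$ is at most
\[
\sum_{u\text{ bad}}\big(4\alpha_uk+1+\alpha_u(k+d_u)\big)\le p+CZ/k.
\]
For the other pairs we use the second bound. By Lemma~\ref{lem:count}, a good group $G_s$ has at most $2\alpha_s(d_s+h)+1$ items in $S_k\triangle O_k$, and all of them are central. Lemma~\ref{lem:cal}(b) gives
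\[
R_k'\le M\Big(p+\frac{CZ}k+\frac{16}k\sum_{s\text{ good}}d_s\big(2\alpha_s(d_s+h)+1\big)\Big).
\]
By Cauchy--Schwarz, $\sum_s\alpha_sd_s\le\sqrt Z$, so $h\sum_s\alpha_sd_s\le p^2+257Z$. Moreover $\sum_{s\text{ good}}d_s\le pk$ and $p^2\le pk$. Hence $R_k'\le CM(p+Z/k)$. As $M$ is not random, \eqref{EZ} yields
\[
\E[R_k']\le CpM=Cp\sum_{j>k/32}g_j.
\]

\paragraph{The part above $M$.}
We have $R_k''=\sum_{j\le k/32}g_j|O_j\setminus S_k|$. Fix $j\le k/32$ and a group $G_s$. By Lemma~\ref{lem:coarse}, $S_k$ contains the first $b:=\lfloor\alpha_sk/8\rfloor+1$ items of $G_s$. So
\[
|(O_j\cap G_s)\setminus S_k|\le(N_s(j)-b)^+\le\binom{N_s(j)}{b+1}.
\]
Any $b+1$ given ranks all belong to $G_s$ with probability at most $\alpha_s^{b+1}$. Hence
\[
\E\binom{N_s(j)}{b+1}\le\frac{(\alpha_sj)^{b+1}}{(b+1)!}\le\Big(\frac{e\alpha_sj}{b+1}\Big)^{b+1}\le\Big(\frac{8ej}k\Big)^2,
\]
where we used $b\ge\max\{1,\alpha_sk/8\}$ and $8ej/k<1$. Summing over groups gives $\E[R_k'']\le Cp\sum_{j\le k/32}g_jj^2/k^2$. The two parts together prove \eqref{key}.

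\subsubsection{Summing over prefixes}
For $k<2p$ we use $R_k\le\sum_jg_j\min\{j,k\}$. Together with \eqref{key}, this gives for every $k\le n$
\begin{equation}\label{allk}
\E[R_k]\le C\sum_jg_j\min\{j,p\}\min\{1,J_j^2/k^2\},\qquad J_j:=\max\{j,p\}.
\end{equation}
The right side is at most $Cpw_{(1)}$, so \eqref{abel} gives $\E[\Loss]\le Cpv_1w_{(1)}$.

For the other bound, normalize $v_1=1$ and write $\kappa=\kappa_p(v)$. We may assume $\kappa\le1/2$, since $\Loss\le\OPT$. By \eqref{kappa}, $\sum_{k\le K}\delta_k\le\kappa K/p$ for all integers $K\ge p$. Splitting the range of $k$ at $J,2J,4J,\dots$ gives, for any integer $J\ge p$,
\[
\sum_k\delta_k\min\{1,J^2/k^2\}\le\frac{\kappa J}p\Big(1+\sum_{\ell\ge1}2^\ell4^{1-\ell}\Big)=\frac{5\kappa J}p.
\]
The left side is also at most $1$. Since $\min\{j,p\}J_j=jp$, Equations~\eqref{abel} and \eqref{allk} give
\[
\E[\Loss]\le C\kappa\sum_jg_j\min\{j,p/\kappa\}.
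\]
Finally, $K:=\lfloor p/(2\kappa)\rfloor$ is at least $p$, so $v_{K+1}\ge1/2$. Thus $V_j\ge\frac12\min\{j,K+1\}\ge\frac14\min\{j,p/\kappa\}$. By \eqref{abel}, $\E[\Loss]\le C\kappa\cdot\OPT$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
Normalize $v_1=1$. Fix an intervention, and let $\rho$ be the supremum of its relative loss over the instances allowed in the theorem. It suffices to show $\kappa_p(v)\le C\rho$.

Let $\Gamma_s:=w(G_s)$. For $i\in G_s$ let $\bar w_i:=w_i/\Gamma_s$, or $0$ if $\Gamma_s=0$. Call a ranking rule \emph{scale-free} if it uses only the groups, $\bar w$, and independent randomness.

\begin{lemma}\label{lem:flat}
If every scale-free rule has relative loss at least $\rho_0$ under some $\cD$ with finite positive mean, then $\rho\ge\rho_0$.
\end{lemma}
\begin{proof}
Draw the $w_i$ i.i.d.\ from $\cD$. Independently, draw $\log\theta_1$ uniformly from $[0,T]$ and each of $\log\theta_2,\dots,\log\theta_p$ uniformly from $[-T,0]$. Run the intervention on the inputs $\theta_sw_i=\theta_s\Gamma_s\bar w_i$, $i\in G_s$. For fixed $\theta$ this is an allowed instance, with latent utilities $\theta_1w$ and $\beta_s=\theta_s/\theta_1$. So the expected loss, measured in $w$, is at most $\rho\,\E[\OPT]$.

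Running the intervention on the inputs $\theta_s\bar w_i$ instead is a scale-free rule. Given $w$, the laws of the two inputs are within total variation distance $\sum_{s:\Gamma_s>0}|\log\Gamma_s|/T$. Since $0\le\Loss\le\OPT$ and $\OPT$ is integrable, the difference between the two expected losses tends to $0$ as $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:exp}
For every integer $K\ge1$, $\ \sum_{K\le k\le9K/8}\delta_k\le C\rho K/\min\{p,K\}$.
\end{lemma}
\begin{proof}
The sum is zero if $K>n$, so let $K\le n$. Let each $w_i$ be a standard exponential variable with probability $4K/m$, and $0$ otherwise. Then $\E[\OPT]\le\E[\sum_iw_i]=4K$. By \eqref{abel} and Lemma~\ref{lem:flat}, it suffices to show that every scale-free rule has $\E[R_k]\ge c\min\{p,K\}$ for $K\le k\le\min\{9K/8,n\}$.

Condition on the set of items with positive utility. Suppose it has $N$ items, of which $n_s$ lie in $G_s$, and that it meets $p'$ groups. Assume for now that $3k\le N\le4k$, and put $t:=\ln(N/k)\in[1,\sqrt2]$.

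The sum of i.i.d.\ exponential variables is independent of their proportions, which are uniform on the simplex. So a positive item $i\in G_s$ has $y_i:=\E[w_i\mid\bar w]=n_s\bar w_i$, and
\[
\E[(y_i-t)^+]=\big((1-t/n_s)^+\big)^{n_s}\le e^{-t}\Big(1-\frac{t^2}{2n_s}\Big).
\]
For $n_s=1$ the inequality holds because $1\le t\le\sqrt2$. For $n_s\ge2$, take logarithms and compare the power series in $1/n_s$, using $t^{j+1}/(j+1)\ge t^{2j}/(j2^j)$ for $j\ge1$.

Set $y_i:=0$ for the other items. Every set $S$ of $k$ items has $\sum_{i\in S}y_i\le kt+\sum_i(y_i-t)^+$. Since $Ne^{-t}=k$, a scale-free rule satisfies
\[
\E[w(S_k)]\le kt+k-\tfrac12p't^2e^{-t}.
\]
On the other hand, the $j$-th largest of $N$ standard exponentials has mean $\sum_{\ell=j}^N1/\ell$. The trapezoid rule overestimates $\int_k^Ndy/y=t$, so
\[
\E[w(O_k)]=k+k\sum_{\ell=k+1}^N\frac1\ell\ge k+kt-\tfrac12(1-e^{-t}).
\]
The convex function $(e^t-1)/t^2$ is below $1.7$ at $\ln3$ and at $\ln4$, and hence between them. Also $t^2e^{-t}\ge1/4$. For $p'\ge2$ the conditional expectation of $R_k$ is therefore at least
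\[
\tfrac12t^2e^{-t}(p'-1.7)\ge(p'-1)/27.
\]
The lower bound $(p'-1)/27$ holds trivially for $p'=1$ as well.

Given only $N$, the positive items form a uniformly random set. Revealing them one at a time shows that
\[
\E[p'-1\mid N]\ge(p-1)\big(1-(1-1/p)^{N-1}\big)\ge\tfrac14\min\{p,N-1\}\ge\tfrac14\min\{p,K\}.
\]
It remains to show $\Pr[27K/8\le N\le4K]\ge c$, since this event implies $3k\le N\le4k$. The binomial variable $N$ has variance at most $4K$. Its mean $4K$ is an integer, and is therefore a median and a mode. For $K>40$, Chebyshev's inequality gives $\Pr[N<27K/8]\le1/4$, so the event has probability at least $1/4$. For $K\le40$, it gives $\Pr[|N-4K|<18]\ge1/2$, so $\Pr[N=4K]\ge1/70$.
\end{proof}

\begin{lemma}\label{lem:top}
$\sum_{k\le p/16}\delta_k\le C\rho$.
\end{lemma}
\begin{proof}
Let $w_i$ be $1$ with probability $1/m$, $1/p$ with probability $(p-1)/m$, and $0$ otherwise. Then $\E[\OPT]\le2$. Call an item \emph{lone} if it is the only positive item in its group. Given $\bar w$, a lone item has utility $1$ with probability $1/p$. So for a scale-free rule, $S_k$ contains a lone item of utility $1$ with probability at most $k/p$.

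The probability that exactly one item has utility $1$, and that this item is lone, is
\[
(1-p/m)^{m/p-1}(1-1/m)^{m-m/p}\ge e^{-2}.
\]
If this happens and $S_k$ misses the item, then $R_k\ge1-1/p\ge1/2$. Hence $\E[R_k]\ge(e^{-2}-1/16)/2>0$ for $k\le\min\{p/16,n\}$. Apply \eqref{abel} and Lemma~\ref{lem:flat}.
\end{proof}

To finish, fix $k\ge p$. Let $K_0:=\lfloor p/16\rfloor+1$ and $K_{\ell+1}:=\lfloor9K_\ell/8\rfloor+1$. The intervals $[K_\ell,9K_\ell/8]$ with $K_\ell\le k$ cover the integers in $(p/16,k]$. Their left endpoints sum to at most $9k$, and $\min\{p,K_\ell\}\ge p/16$. Lemmas~\ref{lem:exp} and~\ref{lem:top} give
\[
1-v_{k+1}=\sum_{j\le k}\delta_j\le C\rho(1+k/p)\le2C\rho k/p.
\]
This holds for all $k\ge p$, so $\kappa_p(v)\le2C\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{pf:fixed}
Let each utility be uniform on $[5/3,2]$ with probability $n/m$, and uniform on $[1,4/3]$ otherwise. Let $\beta_s=(3n)^{1-s}$. Then one item of $G_s$ has more observed utility than any $n$ items of later groups together. Feasibility depends only on the group at each position. So the vector $(k_1,\dots,k_p)$ of numbers selected from the groups is the lexicographically largest feasible one, and it is not random.

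Let $X_s$ count the items of $G_s$ with utility at least $5/3$, and let $Y_s:=X_s-n/p$. These variables are i.i.d., and $\E[Y_s]=0$. Because of the gap in the support, \eqref{layer} gives
\[
\Loss\ge\frac13\Big(\min\Big\{\sum_sX_s,n\Big\}-\sum_s\min\{X_s,k_s\}\Big).
\]
The function $y\mapsto\E[\min\{X_1,y\}]$ is concave, so replacing every $k_s$ by $n/p$ does not increase the expectation of the right side. Pairing up the groups then gives
\[
\E[\Loss]\ge\frac16\E\Big[\sum_s|Y_s|-\Big|\sum_sY_s\Big|\Big]\ge\frac{\lfloor p/2\rfloor}3\,\E[\min\{Y_1^+,Y_2^-\}].
\]
The variance of $Y_1$ is $\sigma^2\ge n/(2p)\ge1/2$, and $\E[Y_1^4]\le3\sigma^4+\sigma^2\le5\sigma^4$. H\"older's inequality gives $\E|Y_1|\ge\sigma/\sqrt5$, so $\E[Y_1^\pm]\ge\sigma/5$. The Paley--Zygmund inequality gives $\Pr[Y_1^\pm\ge\sigma/10]\ge1/100$. By independence, $\E[\Loss]\ge cp\sigma\ge c\sqrt{pn/2}$. Since $\OPT\le2n$, the theorem follows. \qed

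\subsection{Proof of Theorem~\ref{thm:prop}}\label{pf:prop}
Let $\alpha:=m_b/m$, $k_b:=\lceil\alpha k\rceil$ and $k_a:=k-k_b$. The \emph{quota ranking} is the ranking whose first $k$ items are the best $k_a$ of $G_a$ and the best $k_b$ of $G_b$, for every $k$.

\begin{lemma}\label{lem:dom}
For every $w$, the latent utility of $\tilde x$ is at least that of the quota ranking.
\end{lemma}
\begin{proof}
Let $B_s(r)$ be the sum of the $r$ largest latent utilities in $G_s$, and let $f_k(r):=B_a(k-r)+\beta B_b(r)$. This concave function is maximized at the number $\hat r_k$ of items of $G_b$ among the first $k$ in order of observed utility. Subject to $r\ge k_b$, it is maximized at $\max\{k_b,\hat r_k\}$. This quantity has increments in $\{0,1\}$ as $k$ grows, so one feasible ranking attains all these maxima.

Hence, whenever $\delta_k>0$, the prefix $S_k$ of $\tilde x$ also attains the maximum. With $r=|S_k\cap G_b|\ge k_b$ we get
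\[
w(S_k)=f_k(r)+(1-\beta)B_b(r)\ge f_k(k_b)+(1-\beta)B_b(k_b)=B_a(k_a)+B_b(k_b).
\]
Multiply by $\delta_k$ and sum over $k$.
\end{proof}

\paragraph{Proof of (i).}
The $j$-th largest of $N$ uniform variables has mean $1-j/(N+1)$. Position $k$ of the quota ranking holds the $k_a$-th item of $G_a$ or the $k_b$-th item of $G_b$. In either case its mean utility is at least $1-k/m-1/m_b$. The optimal ranking has mean utility $1-k/(m+1)\ge1/2$ at that position. The difference is at most $1/m_b+1/(2m)\le3/(2n)$. Now apply Lemma~\ref{lem:dom}.

\paragraph{Proof of sufficiency in (ii).}
Since $m=O(n)$, the number $\tau:=\min\{\alpha,1-\alpha\}$ is bounded away from $0$. The implied constants below may depend on this bound. For the quota ranking let $\lambda_{jk}:=\min\{j,k\}-|O_j\cap S_k|$. It equals $\sum_s(N_s(j)-k_s)^+$ if $j\le k$, and $\sum_s(k_s-N_s(j))^+$ if $j\ge k$. With $X_j:=|N_b(j)-\alpha j|+1$, it follows that
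\[
\lambda_{jk}\le2(X_j-\tau|j-k|)^+,\qquad\lambda_{jk}\le k,\qquad\E[X_j^2]\le4j.
\]
Separating the terms with $k\ge j/2$ from those with $k<j/2$ gives
\[
\sum_k\frac{\E[\lambda_{jk}]}k\le O\Big(\frac{\E[X_j^2]}j\Big)+\frac j2\Pr[X_j>\tau j/2]=O(1).
\]
Next, $\E[\lambda_{jn}]=O(\min\{j,n\}/\sqrt n)$. For $n/2\le j\le2n$ this follows from $\lambda_{jn}\le2X_j$. For other $j$ we have $|j-n|\ge\max\{j,n\}/2$, and the inequality $(X-y)^+\le X^2/(4y)$ gives $\E[\lambda_{jn}]=O(j/\max\{j,n\})=O(\min\{j,n\}/n)$.

By \eqref{A2}, $\delta_k\le(v_1-v_n)/k$ for $k<n$. Also $\delta_n=v_n$ and $v_nw(O_n)\le\OPT$. The $\lambda_{jk}$ are independent of the sorted values, so \eqref{layer}, \eqref{abel} and Lemma~\ref{lem:dom} yield
\[
\E[\Loss(\tilde x)]=O\big((v_1-v_n)\E[w_{(1)}]+n^{-1/2}\E[\OPT]\big).
\]
The tail condition gives $\E[w_{(1)}]\le\int_0^\infty\min\{1,O(mt^{-2/\eps})\}\,dt=O(n^{\eps/2})$. Since $\E[\OPT]\ge V_n\E[w_1]$, Assumption~\eqref{A1} bounds the relative loss by $O(n^{-\eps}n^{\eps/2}+n^{-1/2})=O(n^{-\eps/2})$.

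\paragraph{Proof of necessity in (ii).}
Take $m_a=m_b=n\ge2$ and $v=(1+n^{1-\eps},1,\dots,1)$, which satisfies \eqref{A1} and \eqref{A2}. Let $\mu_n$ be the expected maximum of $n$ draws from $\cD$. The constraints give the first position to $G_b$, so
\[
\E[\Loss(\tilde x)]\ge n^{1-\eps}(\mu_{2n}-\mu_n),\qquad\E[\OPT]\le n^{1-\eps}\mu_{2n}+2n\mu_1.
\]
If the relative loss is $O(n^{-\eps/2})$, then $b_n:=\mu_n/n^{\eps/2}$ satisfies
\[
2^{\eps/2}\big(1-O(n^{-\eps/2})\big)b_{2n}\le b_n+O(1).
\]
The factor on the left eventually exceeds a constant greater than $1$, so $b_n$ is bounded along the powers of two. By Markov's inequality $\Pr[w\le2\mu_n]^n\ge1/2$, and hence $\Pr[w>2\mu_n]\le1/n$. As $\mu_n=O(n^{\eps/2})$ along the powers of two, $\Pr[w>t]=O(t^{-2/\eps})$. \qed

\end{document}
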